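\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hard}{\mathrm{hard}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Normalized Weight-Tied Networks Are Reversible at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arora, Liang and Ma proposed that a ReLU network with random weights inverts the generative model obtained by running it backwards. They proved this for at most three layers. We determine what happens at general depth. Let $\rho$ be the fraction of active units, and let $R$ be the ratio between the numbers of active units in consecutive layers. (i) With fixed biases, the feedforward pass recovers the hidden code up to depth of order $\sqrt{R/\log(1/\rho)}$, and this order is optimal in the sparse limit. (ii) If each layer is normalized, then $R=O(\log(1/\rho))$ suffices for any fixed accuracy, at every depth and for all sparse codes simultaneously. (iii) In the sparse limit there is a sharp threshold at $R=2\kappa^*\log(1/\rho)$, where $\kappa^*\approx0.841$. Below it, every decoder that applies each transposed matrix once loses the code. Above it, hard thresholding attains the best correlation possible for such decoders.
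\end{abstract}

\section{Introduction}

\subsection{Motivation}

An old idea in deep learning is that one set of weights can serve two purposes. Read in one direction, a network generates data from a hidden code. Read in the other direction, with transposed matrices, it infers the code from the data. Weight-tied autoencoders and deep belief networks both rest on this idea.

Arora, Liang and Ma~\cite{alm} made it a mathematical statement for ReLU networks. In their model, each layer multiplies a sparse vector by a Gaussian matrix, applies a ReLU, and drops a random subset of the units. They call the network \emph{reversible} if an ordinary feedforward pass through the transposed matrices recovers the code. Their proofs cover two layers, and three under a further restriction on the sparsities. To our knowledge, general depth has remained open.

There are two difficulties. The error made in one layer depends on the weights that process it next, so it cannot simply be treated as fresh noise. Also, the negative bias that removes interference shrinks the signal, and it does so in every layer.

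\subsection{Our contributions}

We answer the question for the architecture of~\cite{alm} and for its normalized version. Our main result is the following.
\begin{quote}
\emph{One normalized pass through the transposed weights recovers every sparse code of a random deep ReLU model. Neither the error nor the required expansion per layer depends on the depth.}
\end{quote}
Three further results complete the picture. (i) The original, unnormalized pass works at any fixed depth once the expansion is large enough, and it tolerates dropout. (ii) That pass fails beyond a depth which we determine up to a constant factor, whatever biases are fixed in advance. (iii) For very sparse layers, we compute the best correlation that any single pass can retain at large depth. This correlation jumps from $0$ to about $0.456$ (in squared cosine) at an explicit expansion rate.

\subsection{Techniques}

For a fixed code, everything below a given layer depends on that layer's matrix through a single matrix--vector product. Conditioning on this product turns each step of the pass into a sparse denoising problem. The conditioning device is well known~\cite{bolthausen,bm,ln}, and it gives a short proof for the unnormalized pass.

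It does not directly give a result for all codes. The available Lipschitz bound is exponential in the depth, so a net argument would make the expansion grow with the depth. We instead compare the pass that starts at layer $m$ with the pass that starts at layer $m+1$. Normalization removes the one direction in which their difference does not contract. The difference then decays geometrically in $m$, which pays for a finer net at each $m$. We sum these differences over $m$.

For the lower bounds we allow arbitrary measurable maps between the matrix products. Weight tying makes the resulting observation channel singular. We compare it with a product channel by moving the hidden vector slightly while keeping the observation fixed.

\subsection{Comparison with prior work}

The model and the question come from~\cite{alm}. The closest analysis is that of Li and Nguyen~\cite{ln}. They use Gaussian conditioning to derive an exact recursion for random deep weight-tied autoencoders, and they study its phase transitions. Their limit theorem concerns a fixed input, fixed depth and prescribed activations, with the widths tending to infinity. Our recovery bounds hold at finite widths, and Theorem~\ref{thm:all} holds at unbounded depth for codes chosen after the weights. Our threshold applies to all single-pass decoders. It is related in spirit to the lower bounds for first-order methods in~\cite{cmw}. The threshold level $\sqrt{2\log(1/\rho)}$ is the classical one from sparse denoising~\cite{dj}.

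For one linear generative layer, support recovery by a tied thresholding encoder is proved in~\cite{agmm,nwh,ijkm}. Lemma~\ref{lem:thr} is an $\ell_2$ variant of the ReLU support recovery statement of Nguyen, Wong and Hegde~\cite{nwh}, who also point out the error that the bias causes. Reversibility is known for binary networks on sparse random graphs~\cite{abgm}, where each layer is recovered exactly. The analyses of convolutional models in~\cite{gilbert,pre} use restricted isometry or coherence. Such worst-case layerwise bounds deteriorate when composed.

Another line of work inverts random ReLU generators by iteration or by solving a problem in each layer~\cite{hv,lei,drz,ase,plugin}. Those methods can recover the code exactly, which a single pass does not. They do not address whether the feedforward network itself performs the inference.

\section{Preliminaries}

\paragraph{Notation}
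We write $\norm{\cdot}$ for the Euclidean norm and set $\nor(y)=y/\norm y$, with $\nor(0)=0$. Recall that $\norm{\nor(y)-\nor(y')}\le2\norm{y-y'}/\norm y$. Let $[z]_k=\max_{|T|\le k}\norm{z_T}$. This is a norm, and $[z]_{rk}\le\sqrt r\,[z]_k$ for integers $r$. The standard normal density and upper tail are $\varphi$ and $Q$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use three standard facts.
\begin{enumerate}[label=F\arabic*.,leftmargin=*]
\item An $r\times s$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt s+t$, except with probability $e^{-t^2/2}$.
\item (Bernstein.) Let $X_1,\dots,X_n$ be i.i.d.\ with subexponential norm $O(1)$, and let $d_i$ be independent Bernoulli$(2k/n)$ variables. For $\varepsilon\le1$, the sum $k^{-1}\sum_id_iX_i$ is within $\varepsilon$ of $2\E X_1$, except with probability $2e^{-c\varepsilon^2k}$.
\item For $\delta\le1$, any subset of the unit sphere of $\R^k$ contains a $\delta$-net of itself with at most $(3/\delta)^k$ points.
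\end{enumerate}

\subsection{Deep Generative Model}

Fix widths $n_0,\dots,n_L$ and integer sparsities $k_0,\dots,k_L$. We assume $\rho n_j\le k_j\le n_j$ for all $j$, and $k_j\le n_j/2$ for $j\ge1$. The code $h=h_0$ belongs to the set $\mathcal C$ of non-negative unit vectors in $\R^{n_0}$ with at most $k_0$ nonzero entries. The layers are
\[
h_j=D_j\relu(A_jh_{j-1}),\qquad u_j=\nor(h_j),
\]
and $h_L$ is observed. The matrix $A_j\in\R^{n_j\times n_{j-1}}$ has i.i.d.\ $\mathcal N(0,1/k_j)$ entries. The mask $D_j$ is diagonal with i.i.d.\ Bernoulli$(2k_j/n_j)$ entries, so $h_j$ has about $k_j$ active units. All matrices and masks are independent, and the decoder does not see the masks. This is the model of~\cite{alm}, up to the order of the indices and a deterministic rescaling of each layer. Taking $k_j=n_j/2$ gives a ReLU generator without dropout.

\begin{Definition}
Let $\Lambda=\log(e/(\rho\varepsilon))$, and let $C_0$ be a sufficiently large absolute constant. The model is \emph{$\varepsilon$-expanding} if $k_j\ge C_0\varepsilon^{-2}\Lambda\,k_{j-1}$ for every $j\ge1$.
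\end{Definition}

For sharp statements we use the \emph{homogeneous model} with parameters $\kappa>0$ and $\rho$. Here
\[
\beta=\sqrt{2\log(1/\rho)},\qquad R=\lceil\kappa\beta^2\rceil,\qquad n_j=R^jn_0,\qquad k_j=\rho n_j .
\]
Its code is random and looks like the other layers: $h=\nor(D_0\relu(g_0))$, where $g_0\sim\mathcal N(0,I)$ and $D_0$ is a Bernoulli$(2\rho)$ mask.

\subsection{Weight-Tied Passes}

The \emph{plain pass} of~\cite{alm}, with biases $b_j$, is
\begin{equation}\label{eq:plain}
x_L=h_L,\qquad x_{j-1}=\relu(A_j^Tx_j-b_{j-1}).
\end{equation}
The \emph{normalized pass} is
\begin{equation}\label{eq:norm}
x_L=u_L,\qquad x_{j-1}=\nor\bigl(\relu(A_j^Tx_j-b_{j-1})\bigr).
\end{equation}
A scalar bias is subtracted from every coordinate.

\begin{Definition}
A \emph{single-pass decoder} receives $h_L$. For $j=L,\dots,1$ it chooses a unit vector $x_j\in\R^{n_j}$ and receives $A_j^Tx_j$. It then outputs a unit vector $x_0$. Each choice is an arbitrary measurable function of everything received so far.
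\end{Definition}

This class allows any activation, any normalization, and top-$k$ selection. We now summarize our results; the precise statements are in the next two sections.

\begin{Theorem}[informal]
In an $\varepsilon$-expanding model, the plain pass has error $O(L\varepsilon)$. In the sparse homogeneous model, no fixed biases make it work beyond depth $O(1/\varepsilon)$.
\end{Theorem}

\begin{Theorem}[informal]
In an $\varepsilon$-expanding model of any depth, the normalized pass has error $O(\varepsilon)$ for all codes. In the sparse homogeneous model, a single pass can retain correlation with the code at every depth if $\kappa>\kappa^*$, and cannot if $\kappa<\kappa^*$.
\end{Theorem}

\section{Plain Pass}

We begin with the original architecture. To include the dropout robustness studied in~\cite{alm}, we allow $A_j^Tx_j$ in~\eqref{eq:plain} to be replaced by $A_j^TE_jx_j$. Here the $E_j$ are independent diagonal matrices with i.i.d.\ entries in $[0,2]$ of mean one. The choice $E_j=I$ gives~\eqref{eq:plain}.

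\begin{Theorem}[Reversibility with fixed biases]\label{thm:plain}
Suppose that the model is $\varepsilon$-expanding and $L\varepsilon\le1/50$. Fix $h\in\mathcal C$ and set $b_j=\varepsilon/\sqrt{k_j}$. With probability at least $1-e^{-c\varepsilon^2k_1}$, there are scalars $s_j$ such that, for all $j$,
\[
\norm{x_j-s_ju_j}\le4\varepsilon,\qquad|s_j-1|\le22L\varepsilon .
\]
In particular, $\norm{x_0-h}\le26L\varepsilon$.
\end{Theorem}

The proof uses two lemmas that are needed again later.

\begin{Lemma}[Conditioning]\label{lem:cond}
Fix $h$ and $j$, and put $G_j=D_jA_ju_{j-1}$. Let $d$ be a function of $G_j$ and of the random matrices other than $A_j$. Then $A_j^Td=\ip{G_j}{d}u_{j-1}+w$, where for every $t>0$, except with probability $e^{-t}$,
\[
[w]_{k_{j-1}}\le3\norm d\sqrt{(\Lambda k_{j-1}+t)/k_j}.
\]
\end{Lemma}

\begin{proof}
Condition on the matrices other than $A_j$. This fixes $D_j$ and $u=u_{j-1}$. The map $A\mapsto D_jAuu^T$ is an orthogonal projection on matrices, so $A_j-G_ju^T$ is independent of $G_j$. Given $G_j$, the vector $w=(A_j-G_ju^T)^Td$ is therefore centered Gaussian with covariance at most $\norm d^2I/k_j$. Apply F1 to $w_T$, and take a union bound over the at most $e^{\Lambda k_{j-1}}$ sets $T$ of size $k_{j-1}$.
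\end{proof}

Since $h_j=\norm{h_{j-1}}\relu(G_j)$, the lemma applies to any vector that a pass computes before it multiplies by $A_j^T$.

\begin{Lemma}[Thresholding]\label{lem:thr}
Let $u\ge0$ be a $3k$-sparse unit vector. Let $z=\alpha u+w$ with $\alpha\ge0$ and $[w]_k\le\varepsilon$, and let $y=\relu(z-\varepsilon/\sqrt k)$. Then $y$ has fewer than $k$ nonzero entries outside $\supp(u)$, and $\norm{y-\alpha u}\le4\varepsilon$.
\end{Lemma}

\begin{proof}
If $k$ entries of $w$ exceeded $\varepsilon/\sqrt k$, we would have $[w]_k>\varepsilon$. This gives the first statement. On $\supp(u)$ we have $|y_i-\alpha u_i|\le|w_i|+\varepsilon/\sqrt k$, and elsewhere $y_i\le|w_i|$. Hence $\norm{y-\alpha u}\le[w]_{4k}+\sqrt3\,\varepsilon\le4\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Write $G_j^+=\relu(G_j)$ and apply F2 for $j=1,\dots,L$ in turn. Except with probability $Ce^{-c\varepsilon^2k_j}$ at layer $j$, the mask $D_j$ has at most $3k_j$ ones, $\norm{G_j}\le2$, and both $\norm{G_j^+}^2$ and $\ip{G_j^+}{E_jG_j^+}$ are within $\varepsilon$ of $1$.

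We have $x_L=s_Lu_L$ with $s_L=\prod_j\norm{G_j^+}$, so $|s_L-1|\le2L\varepsilon$. Suppose that $\norm{x_j-s_ju_j}\le4\varepsilon$ and $|s_j-1|\le1/2$. Then $\norm{E_jx_j}\le4$. Lemma~\ref{lem:cond} with $t=\varepsilon^2k_j/300$ gives
\[
A_j^TE_jx_j=s_{j-1}u_{j-1}+w,\qquad[w]_{k_{j-1}}\le\varepsilon,\qquad s_{j-1}:=\ip{G_j}{E_jx_j}.
\]
The number $s_{j-1}$ is within $16\varepsilon$ of $s_j\ip{G_j^+}{E_jG_j^+}/\norm{G_j^+}$, and hence within $20\varepsilon$ of $s_j$. So the scalars stay within $22L\varepsilon\le1/2$ of $1$, and Lemma~\ref{lem:thr} continues the induction. The failure probabilities sum to at most $e^{-c\varepsilon^2k_1}$, because the $k_j$ grow geometrically.
\end{proof}

Only the amplitude $s_j$ drifts in this proof. The next theorem shows that the drift cannot be avoided.

\begin{Theorem}[Depth limit]\label{thm:limit}
Consider the homogeneous model with $\kappa\ge1$, and fix $L\ge100\sqrt\kappa$. For every sufficiently small fixed $\rho$, the plain pass~\eqref{eq:plain} satisfies
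\[
\sup_{b_0,\dots,b_{L-1}}\Prob\bigl[\norm{x_0-h}\le1/2\bigr]\to0\qquad\text{as }n_0\to\infty .
\]
The supremum is over all deterministic bias vectors $b_j\in\R^{n_j}$.
\end{Theorem}

The proof is in Appendix~\ref{app:limit}. For small $\rho$, Theorem~\ref{thm:plain} applies to the homogeneous model with $\varepsilon=\sqrt{2C_0/\kappa}$, using $2k_0$ as the bound on the sparsity of the code. So, for large $\kappa$, the greatest depth at which the plain pass works is $\Theta(\sqrt\kappa)=\Theta(\sqrt{R/\log(1/\rho)})$.

\section{Normalized Pass}

Normalization removes the depth limit. The guarantee holds even if the code is chosen with knowledge of all weights and masks.

\begin{Theorem}[Reversibility at every depth]\label{thm:all}
Let $\varepsilon\le10^{-4}$, and suppose that the model is $\varepsilon$-expanding. The depth $L$ is arbitrary. Set $b_j=\varepsilon/\sqrt{k_j}$. With probability at least $1-e^{-c\varepsilon^2k_1}$, the normalized pass satisfies
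\[
\norm{x_j-u_j}\le16\varepsilon\qquad\text{for all }h\in\mathcal C\text{ and all }0\le j\le L .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:all}. For fixed $\varepsilon$, the theorem requires an expansion of order $\log(1/\rho)$ per layer. We now show that this order is necessary, and we identify the constant.

Let $\sigma_\soft(t)=\max(t-1,0)$ and $\sigma_\hard(t)=t\mathbf 1_{t>1}$. For either activation $\sigma$, the \emph{$\sigma$-pass} in the homogeneous model is
\[
x_L=u_L,\qquad x_{j-1}=\nor\bigl(\sigma(\sqrt{k_j}\,A_j^Tx_j/\beta)\bigr).
\]
The $\sigma_\soft$-pass is~\eqref{eq:norm} with $b_{j-1}=\beta/\sqrt{k_j}$. For $g\sim\mathcal N(0,1)$ and $\lambda>0$, define
\[
M_\sigma(\lambda)=\frac{2\,(\E[g\,\sigma(g/\lambda)])^2}{\E[\sigma(g/\lambda)^2]}\in(0,1].
\]
Explicitly,
\[
M_\hard(\lambda)=2\E[g^2\mathbf 1_{g>\lambda}]=\Prob[\chi_3^2>\lambda^2],\qquad
M_\soft(\lambda)=\frac{2Q(\lambda)^2}{(1+\lambda^2)Q(\lambda)-\lambda\varphi(\lambda)}.
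\]
Finally, set
\[
F_\sigma(q)=M_\sigma\bigl((\kappa q)^{-1/2}\bigr),\qquad
q_\sigma(\kappa)=\sup\bigl(\{0\}\cup\{q>0:F_\sigma(q)>q\}\bigr),\qquad
\kappa_\sigma=\frac1{\max_\lambda\lambda^2M_\sigma(\lambda)} .
\]
Then $q_\sigma(\kappa)>0$ exactly when $\kappa>\kappa_\sigma$. We write $\kappa^*=\kappa_\hard$.

\begin{Theorem}[Sharp threshold]\label{thm:sharp}
Fix $\kappa\ne\kappa^*$ and $\delta>0$. There are $\rho_0>0$ and $L_0$ such that, for each fixed $\rho\le\rho_0$, the following hold in the homogeneous model with probability tending to one as $n_0\to\infty$. The convergence is uniform in the depth and in the decoder.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For any $L$ and either activation, the $\sigma$-pass satisfies $\ip{x_0}{h}^2\ge q_\sigma(\kappa)-\delta$.
\item For $L\ge L_0$, any given single-pass decoder satisfies $\ip{x_0}{h}^2\le q_\hard(\kappa)+\delta$.
\end{enumerate}
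\end{Theorem}

The proof is in Appendix~\ref{app:sharp}. Numerical evaluation gives $\kappa^*\approx0.841$ and $\kappa_\soft\approx1.137$. As $\kappa$ decreases to $\kappa^*$, the value $q_\hard(\kappa)$ tends to about $0.456$, so the transition is discontinuous.

\paragraph{Conclusions}
Reversibility with fixed biases extends well beyond three layers, but it ends at a finite depth because the biases erode the signal. With normalization it holds at every depth, at the optimal order of expansion. Our proofs use Gaussian weights, and both lower bounds concern the sparse limit. We have not shown that $\kappa_\soft$ is the exact threshold for ReLU passes with other biases. Convolutional and trained weights remain open.

\appendix

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

In the setting of Lemma~\ref{lem:thr}, call $z$ \emph{good for $u$} if $z=\alpha u+w$ with $\alpha\in[1/2,3/2]$ and $[w]_k\le\varepsilon$. Write $y=\relu(z-\varepsilon/\sqrt k)$ and $T(z)=\nor(y)$. If $z$ is good, then
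\begin{equation}\label{eq:good}
y\text{ is $4k$-sparse},\qquad\norm y\ge1/4,\qquad\norm{T(z)-u}\le16\varepsilon .
\end{equation}
It therefore suffices to show that all pre-activations of the pass are good. We first prove two claims.

\begin{Claim}\label{cl:two}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $z$ is good for $u$ and $z'$ is good for $u'$, then $\norm{T(z)-T(z')}\le24[z-z']_k$.
\item If both are good for $u$ and $z'-z=\gamma u+w$, then $\norm{T(z)-T(z')}\le200(\varepsilon|\gamma|+[w]_k)$.
\end{enumerate}
\end{Claim}

\begin{proof}
We can write $y'-y=\Sigma(z'-z)$, where $\Sigma$ is diagonal with entries in $[0,1]$. These entries equal $1$ on $\supp(y)\cap\supp(y')$ and vanish outside $\supp(y)\cup\supp(y')$. The union has at most $8k$ elements, so $\norm{y'-y}\le3[z'-z]_k$. This proves (a).

For (b), the vector $(I-\Sigma)u$ is supported where $y$ or $y'$ vanishes. By Lemma~\ref{lem:thr}, the restriction of $u$ to either zero set has norm at most $8\varepsilon$. Hence $\norm{\Sigma u-T(z)}\le32\varepsilon$, and
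\[
y'=y+\gamma T(z)+r,\qquad\norm r\le32\varepsilon|\gamma|+3[w]_k .
\]
The first two terms are parallel to $y$. So the angle between $y$ and $y'$ has sine at most $4\norm r$. The angle is acute by~\eqref{eq:good}, and therefore $\norm{T(z)-T(z')}\le4\sqrt2\norm r$.
\end{proof}

Call a vector in layer $j$ \emph{sparse} if it has at most $16k_j$ nonzero entries.

\begin{Claim}\label{cl:unif}
Except with probability $Ce^{-c\varepsilon^2k_j}$, layer $j$ has the following properties.
\begin{enumerate}[label=U\arabic*.,leftmargin=*]
\item $D_j$ has at most $3k_j$ ones, and $\norm{D_jA_jp}\le2\norm p$ for all sparse $p$.
\item $[A_j^Te]_{k_{j-1}}\le C\sqrt\Lambda\,\norm e$ for all sparse $e$.
\item $|\ip{A_jp'}{D_j\relu(A_jp)}-\ip{p'}{p}|\le\varepsilon/4$ for all $3k_{j-1}$-sparse unit vectors $p,p'$.
\end{enumerate}
\end{Claim}

\begin{proof}
The size of the mask is bounded by F2. For the rest of U1, apply F1 with $t=\sqrt{k_j}/10$ to each of at most $e^{16\Lambda k_{j-1}}$ column supports. For U2, apply F1 with $t=C\sqrt{\Lambda k_j}$ to each of at most $e^{17\Lambda k_j}$ pairs of supports.

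For U3, a standard Gaussian vector $a$ satisfies $\E[\ip a{p'}\relu(\ip ap)]=\ip{p'}p/2$. By F2, a fixed pair has deviation at most $\varepsilon/8$, except with probability $2e^{-c\varepsilon^2k_j}$. Take $(\varepsilon/100)$-nets on each support. They contain at most $e^{C\Lambda k_{j-1}}$ pairs, so a union bound applies. Under U1, the deviation is $5$-Lipschitz in each argument, which extends the bound to all pairs.
\end{proof}

Assume from now on that U1--U3 hold in every layer. Taking $p'=p=u_{j-1}$ in U3 shows that $\norm{\relu(G_j)}^2$ is within $\varepsilon/4$ of $1$. Two consequences follow, for all codes. The map $u_{j-1}\mapsto u_j$ is $5$-Lipschitz, and
\begin{equation}\label{eq:base}
A_j^Tu_j=\alpha u_{j-1}+w,\qquad|\alpha-1|\le\varepsilon,\qquad[w]_{k_{j-1}}\le\varepsilon/2 .
\end{equation}

\subsection{Truncated passes}

For $j\le m\le L$, let $x_j^m(h)$ be the layer-$j$ vector of the normalized pass started from $x_m^m=u_m$. Put
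\[
z_{j-1}^m=A_j^Tx_j^m,\qquad d_j^m=x_j^{m+1}-x_j^m\quad(m<L).
\]
We say that $z_{j-1}^m$ is good if it is good for $u_{j-1}$, with $k=k_{j-1}$, for every code. By~\eqref{eq:base}, each $z_{m-1}^m$ is good. Hence $\norm{d_m^m}\le16\varepsilon$.

Suppose that $z_j^m,\dots,z_{m-1}^m$ are good. By Claim~\ref{cl:two}(a) and U2, each of these steps expands distances by a factor of at most $C\sqrt\Lambda$. So, with $K=C\sqrt\Lambda$ and $C$ large enough,
\begin{equation}\label{eq:lip}
h\mapsto x_j^m(h)\text{ is $K^m$-Lipschitz on }\mathcal C .
\end{equation}

Let $\mathcal N_m\subset\mathcal C$ be a deterministic net of radius $\varepsilon^{m+1}K^{-m-3}$. By F3 we can take $\log|\mathcal N_m|\le Cm\Lambda k_0$. For every $1\le j\le m<L$ and $h^\circ\in\mathcal N_m$, apply Lemma~\ref{lem:cond} to $d_j^m(h^\circ)$ with
\[
t=\log|\mathcal N_m|+m+\varepsilon^2k_j/20 .
\]
We apply the lemma unconditionally and then intersect with U1--U3. The total failure probability is at most $\sum_{j,m}e^{-m-\varepsilon^2k_j/20}$. Since $k_0\le2^{1-j}k_{j-1}$ and $C_0$ is large, we have $9(\Lambda k_{j-1}+t)/k_j\le\varepsilon^2(1+m2^{-j})$. Put $\theta_{j,m}=\exp(m2^{-j-1})$. At every net point we obtain
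\begin{equation}\label{eq:net}
A_j^Td_j^m=\gamma u_{j-1}+w,\qquad|\gamma|\le2\norm{d_j^m},\qquad[w]_{k_{j-1}}\le\varepsilon\theta_{j,m}\norm{d_j^m}.
\end{equation}
All events used so far hold together with probability at least $1-e^{-c\varepsilon^2k_1}$. The rest of the proof is deterministic.

\subsection{Summing the differences}

Define $B_j^m=16\varepsilon\prod_{i=j+1}^m(800\varepsilon\theta_{i,m})$. Since $m\le j(m-j+1)$ for $1\le j\le m$, we have
\[
\prod_{i=j}^m\theta_{i,m}\le\exp(m2^{-j})\le e^{m-j+1}.
\]
Therefore
\begin{equation}\label{eq:sum}
\sum_{m\ge j}\theta_{j,m}B_j^m\le16e\varepsilon\sum_{r\ge0}(800e\varepsilon)^r\le100\varepsilon .
\end{equation}

We prove three statements for all $1\le j\le m<L$ and all $h\in\mathcal C$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $z_{j-1}^{m+1}-z_{j-1}^m=\gamma u_{j-1}+w$, with $|\gamma|\le2B_j^m$ and $[w]_{k_{j-1}}\le2\varepsilon\theta_{j,m}B_j^m$.
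\item $z_{j-1}^{m+1}$ is good.
\item $\norm{d_{j-1}^m}\le B_{j-1}^m$.
\end{enumerate}
The induction runs over increasing $m$ and, for each $m$, over decreasing $j$. On reaching $(m,j)$, we know that $\norm{d_j^m}\le B_j^m$ for all codes. We also know that every $z_i^m$ is good, and that $z_i^{m+1}$ is good for $i\ge j$. In particular, \eqref{eq:lip} applies to both $x_j^m$ and $x_j^{m+1}$.

For (a), take the point $h^\circ\in\mathcal N_m$ nearest to $h$, with $\gamma$ and $w^\circ$ as in~\eqref{eq:net}. Then $A_j^Td_j^m(h)=\gamma u_{j-1}(h)+w$, where
\[
w=w^\circ+\gamma\bigl(u_{j-1}(h^\circ)-u_{j-1}(h)\bigr)+A_j^T\bigl(d_j^m(h)-d_j^m(h^\circ)\bigr).
\]
The last difference is sparse, and $|\gamma|\le4$. By U2 and the Lipschitz bounds, the last two terms contribute at most $K^{m+3}\norm{h-h^\circ}\le\varepsilon^{m+1}$ to $[w]_{k_{j-1}}$. Since $B_j^m\ge\varepsilon^m$, this proves (a).

For (b), start from~\eqref{eq:base} and add the increments in (a) with indices $j,\dots,m$. By~\eqref{eq:sum}, the coefficient of $u_{j-1}$ is within $201\varepsilon<1/2$ of $1$. The remainder has $[\cdot]_{k_{j-1}}$-norm at most $\varepsilon/2+200\varepsilon^2\le\varepsilon$.

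For (c), Claim~\ref{cl:two}(b) now gives $\norm{d_{j-1}^m}\le800\varepsilon\theta_{j,m}B_j^m=B_{j-1}^m$.

Thus every $z_j^L$ is good, and~\eqref{eq:good} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

In the remaining two appendices, $\rho$ is chosen first and then $n_0\to\infty$. Constants in asymptotic notation for large widths may depend on $\rho$ and on the other fixed parameters. We ignore the event that some layer vanishes, which has probability at most $\sum_je^{-k_j}$.

Put $g_j=\sqrt{k_j}A_ju_{j-1}$ for $j\ge1$, and $v_j=D_j\relu(g_j)$ for $j\ge0$. Then $u_j=\nor(v_j)$. Let $P_j=I-u_ju_j^T$. We can realize the model as
\[
\sqrt{k_j}A_j=g_ju_{j-1}^T+Z_jP_{j-1},
\]
where the standard Gaussian vectors $g_j$, the standard Gaussian matrices $Z_j$ and the masks are all independent. A single-pass decoder thus receives
\begin{equation}\label{eq:chan}
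\sqrt{k_j}A_j^Tx_j=a_ju_{j-1}+P_{j-1}\xi_{j-1},\qquad a_j=\ip{g_j}{x_j},\qquad\xi_{j-1}=Z_j^Tx_j .
\end{equation}
We track the \emph{alignment} $q_j=a_j^2/k_j$, for $0\le j\le L$.

Let $\mathcal H_j$ be generated by $(g_i,D_i)_{i\ge j}$, by $(Z_i)_{i>j}$, and by the norms and support sizes of all the $v_i$. It determines $h_L$, the earlier answers, $x_j$ and $a_j$. Given $\mathcal H_j$, the pair $(g_{j-1},D_{j-1})$ has its original law conditioned on the norm and support size of $v_{j-1}$. The vector $\xi_{j-1}$ is standard Gaussian and independent of this pair.

When we study one step, we drop the index $j-1$ from $g,D,v,u,\xi,n,k$. The answer~\eqref{eq:chan} can then be written as
\begin{equation}\label{eq:mu}
\mu v+\xi,\qquad\mu=\bigl(a_j-\ip\xi u\bigr)/\norm v .
\end{equation}

Finally, $x_j$ does not depend on the entries of $g_j$ outside the mask. So $\ip{(I-D_j)g_j}{x_j}$ is conditionally a centered Gaussian with variance at most one. Since $\norm{D_jg_j}^2/k_j\to2$ in probability,
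\begin{equation}\label{eq:three}
\Prob[q_j\le3]\to1 .
\end{equation}

\subsection{Part (i): The thresholding passes}

Both functions $M_\sigma$ are continuous and non-increasing. For $M_\hard$ this is clear. For $M_\soft=2Q^2/S_2$, where $S_r=\E[\relu(g-\lambda)^r]$, we use $S_2'=-2S_1$, $Q=S_2+\lambda S_1$ and $\varphi=S_1+\lambda Q$. The derivative has the sign of $QS_1-\varphi S_2=\lambda(S_1^2-QS_2)$, which is non-positive by Cauchy--Schwarz.

We may assume that $q_\sigma(\kappa)>0$. Choose $q>\max(0,q_\sigma(\kappa)-\delta)$ with $F_\sigma(q)>q$, and then $q'\in(0,q)$ with $F_\sigma(q')>q$. Note that $q<1$. Let $\mathcal I=[\sqrt{\kappa q'},2\sqrt\kappa]$ and $y(\tau)=\sigma(\tau v+\xi/\beta)$. With $g_1,\xi_1$ denoting independent standard normal scalars,
\begin{align*}
\E\ip g{y(\tau)}/k&=2\E\bigl[g_1\,\sigma(\tau\relu(g_1)+\xi_1/\beta)\bigr],\\
\E\ip v{y(\tau)}/k&=2\E\bigl[\relu(g_1)\,\sigma(\tau\relu(g_1)+\xi_1/\beta)\bigr],\\
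\E\norm{y(\tau)}^2/k&=2\E\bigl[\sigma(\tau\relu(g_1)+\xi_1/\beta)^2\bigr]+\tfrac{1-2\rho}{\rho}\,\E\bigl[\sigma(\xi_1/\beta)^2\bigr].
\end{align*}
The last term is at most $(\beta\varphi(\beta)+Q(\beta))/(\rho\beta^2)\le C/\beta$. As $\rho\to0$, dominated convergence shows that the first two means tend to $N(\tau)=2\E[g_1\sigma(\tau g_1)]$. The third tends to $V(\tau)=2\E[\sigma(\tau g_1)^2]$. These limits are continuous and positive on $\mathcal I$, and
\[
q<F_\sigma(q')\le M_\sigma(1/\tau)=N(\tau)^2/V(\tau)\le1 .
\]

The three random functions $\ip g{y(\tau)}$, $\ip v{y(\tau)}$ and $\norm{y(\tau)}^2$ are non-decreasing in $\tau$. So it is enough to control them on a fixed finite grid in $\mathcal I$, where Chebyshev's inequality applies. For small $\rho$, we conclude that except with probability $O(1/n)$, every $\tau\in\mathcal I$ satisfies
\begin{equation}\label{eq:step}
\sqrt{qk}\le\ip g{\nor(y(\tau))}\le\sqrt{3k},\qquad\ip u{\nor(y(\tau))}\ge\sqrt q .
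\end{equation}

Suppose now that $\sqrt{qk_j}\le a_j\le\sqrt{3k_j}$. By~\eqref{eq:mu}, $\mu/\beta\in\mathcal I$ except with probability $O(1/n)$. Since $x_{j-1}=\nor(y(\mu/\beta))$, inequality~\eqref{eq:step} gives the same bounds for $a_{j-1}$. The induction starts from $a_L=\norm{v_L}$. The total failure probability is $O(\sum_j1/n_j)=O(1/n_0)$, whatever the depth. At the last step, \eqref{eq:step} gives $\ip{x_0}h^2\ge q$. \qed

\subsection{Part (ii): Arbitrary single-pass decoders}

Write $M=M_\hard$ and $F=F_\hard$.

\begin{Lemma}\label{lem:conv}
Fix $q,\eta>0$. For every sufficiently small fixed $\rho$ and every fixed $j\ge1$, uniformly over depths $L\ge j$ and single-pass decoders,
\[
\Prob\Bigl[q_j\le q\ \text{ and }\max_{y\in\{g,v\}}\ip y{x_{j-1}}^2>(F(q)+\eta)k\Bigr]\to0 .
\]
\end{Lemma}

\begin{proof}
Fix one of the two choices of $y$.

\emph{Step 1: a product channel.} Suppose first that the observation is $z=\nu v+\xi$, where $\nu$ is a constant with $\nu^2\le qR$ and $(g,D,\xi)$ has its unconditioned law. Let $x=\Phi(z)$, for any measurable map $\Phi$ into the unit sphere. We show that
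\begin{equation}\label{eq:prod}
\Prob_{\rm prod}\bigl[\ip yx^2>(F(q)+\eta/2)k\bigr]\le e^{-\Omega(n)},
\end{equation}
uniformly in $\nu$ and $\Phi$.

Choose $0<\lambda<(\kappa q)^{-1/2}$ with $M(\lambda)\le F(q)+\eta/8$. There is $\theta\in(0,1/2)$ such that $|\nu|\lambda\le(1-2\theta)\beta$ for all small $\rho$. Let $B=\{i:v_i>\lambda\}$. The sum $\norm{y_B}^2$ has mean $kM(\lambda)$. By F2, it is at most $(F(q)+\eta/4)k$ except with probability $e^{-\Omega(n)}$.

Given $z$ and $B$, the coordinates $i\notin B$ are independent. If such a coordinate is dropped, then $g_i$ is standard normal and $v_i=0$. If it is kept, then $g_i$ is a mixture of a negative half-normal variable and a variable in $(0,\lambda]$. So $y_i$ is conditionally subgaussian, with a constant that depends only on $\lambda$. Its conditional mean is at most $(1+\lambda)\pi(z_i)$ in absolute value, where
\[
\pi(t)=\Prob[D_{ii}=1\mid z_i=t,\ i\notin B]\le\frac{2\rho\,\varphi(0)}{(1-2\rho)\varphi(t)}\le4\rho e^{t^2/2}.
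\]
If $i\notin B$ and $|\xi_i|\le\theta\beta$, then $|z_i|\le(1-\theta)\beta$. Hence
\[
\E[\pi(z_i)^2;\,i\notin B]=\E[\pi(z_i);\,D_{ii}=1,\ i\notin B]\le2\rho\bigl(2Q(\theta\beta)+4\rho^{1-(1-\theta)^2}\bigr).
\]
The last factor tends to zero with $\rho$.

Fix $\eta'>0$ and take $\rho$ small. By Hoeffding's inequality, $\norm{\E[y_{B^c}\mid z,B]}\le\eta'\sqrt k$ except with probability $e^{-\Omega(n)}$. Given $z$ and $B$, the unit vector $x$ is fixed. By subgaussianity, $\ip{y_{B^c}}x$ is within $\eta'\sqrt k$ of its conditional mean except with probability $e^{-\Omega(n)}$. Since $|\ip yx|\le\norm{y_B}+|\ip{y_{B^c}}x|$, a small enough $\eta'$ gives~\eqref{eq:prod}.

\emph{Step 2: the tied channel.} Condition on $\mathcal H_j$, and let $z$ be the answer~\eqref{eq:chan}. This fixes $a=a_j$, the map $\Phi$ with $x_{j-1}=\Phi(z)$, the norm $\norm v$, and the size $s$ of $J=\supp(v)$. We may assume that
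\[
a^2\le qRk,\qquad|s-k|\le n^{2/3},\qquad\bigl|\norm v-\sqrt k\bigr|\le n^{1/4}.
\]
Put $\nu=a/\sqrt k$ and $\tilde y=y-v+\sqrt k\,u$. Then $\norm{y-\tilde y}\le n^{1/4}$, and $\tilde y$ is a function of $(J,u,g_{J^c})$.

For $t\in\R$, let $\Prob_t$ be the law of $(J,u,g_{J^c},z)$ given $|J|=s$, with $z=tu+(I-uu^T)\xi$. Given $J$, the direction $u$ is uniform on the positive part of the sphere in $\R^J$, and it is independent of $\norm v$ and $g_{J^c}$. So the true conditional law is $\Prob_a$. The product channel, conditioned on $|J|=s$ and $\norm v=r$, has law $\int\Prob_t\,\varphi(t-\nu r)\,dt$.

To compare nearby values of $t$, fix $J$ and write
\[
u=u_t(z,\omega)=\frac{t\,z_J}{\norm{z_J}^2}+\sqrt{1-\frac{t^2}{\norm{z_J}^2}}\;\omega ,
\]
where $\omega\in\R^J$ is a unit vector orthogonal to $z_J$. The law $\Prob_t$ arises from an independent standard Gaussian $z$ by conditioning on $\ip uz=t$. Take as reference measure a standard Gaussian $z$ and, given $z$, a uniform $\omega$. By Bayes' rule, the density of $(z,\omega)$ under $\Prob_t$ is
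\[
2^s\,\mathbf 1_{u_t(z,\omega)>0\text{ on }J}\;\frac{f_z(t)}{\varphi(t)},\qquad
f_z(t)=\frac{c_s}{\norm{z_J}}\Bigl(1-\frac{t^2}{\norm{z_J}^2}\Bigr)_+^{(s-3)/2}.
\]
Here $f_z$ is the density of $\ip Uz$ for $U$ uniform on the sphere in $\R^J$.

Let $\mathcal G$ be the event that $\min_{i\in J}u_i>n^{-3}$ and $\norm{z_J}^2\ge a^2+2$. Under $\Prob_a$, each $u_i$ has density $O(\sqrt n)$, and $\norm{z_J}^2-a^2$ is $\chi^2_{s-1}$. Hence $\Prob_a[\mathcal G]\to1$.

Fix $(z,\omega)$ in this event, and let $|t-a|\le n^{-4}$. Then $\norm{\partial_tu_t}=(\norm{z_J}^2-t^2)^{-1/2}\le1$, so $u_t$ stays positive on $J$. The logarithmic derivative of $f_z/\varphi$ is $O(n^{3/2})$, so the density changes by a factor of at most $2$. The output $\Phi(z)$ does not change. Thus, for every level $H$,
\[
\Prob_a\bigl[\mathcal G,\ |\ip{\tilde y}{\Phi(z)}|>H\bigr]\le2\,\Prob_t\bigl[|\ip{\tilde y}{\Phi(z)}|>H-1\bigr].
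\]

We average this inequality under the product channel. There, $|J|=s$ has probability $e^{-O(n^{1/3})}$. Given this, $r=\norm v$ is within $n^{1/4}$ of $\sqrt k$ with probability at least $1/2$. Given such an $r$, the event $|t-a|\le n^{-4}$ has probability $e^{-O(\sqrt n)}$, because $|a-\nu r|=O(n^{1/4})$. Therefore
\[
\Prob_a\bigl[\mathcal G,\ |\ip{\tilde y}{\Phi(z)}|>H\bigr]\le e^{O(\sqrt n)}\,\Prob_{\rm prod}\bigl[|\ip y{\Phi(z)}|>H-1-n^{1/4}\bigr].
\]
Take $H=\sqrt{(F(q)+\eta)k}-n^{1/4}$. The right side tends to zero by~\eqref{eq:prod}.
\end{proof}

To finish part (ii), note that $s\mapsto s\,\Prob[\chi_3^2>s]$ is strictly log-concave, because the $\chi^2_3$ density is log-concave. Its maximum is $1/\kappa^*\ne1/\kappa$. So the set where it is at least $1/\kappa$ is the closure of the set where it exceeds $1/\kappa$. Substituting $s=1/(\kappa q)$ shows that $F(q)<q$ for all $q>q_\hard(\kappa)$.

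By continuity, the iterates of $F$ starting from $3$ eventually fall below $q_\hard(\kappa)+\delta/2$. We can therefore choose $L_0\ge1$ and positive numbers $t_0,\dots,t_{L_0}$ with
\[
t_{L_0}=3,\qquad t_{j-1}>F(t_j),\qquad t_0<q_\hard(\kappa)+\delta .
\]
Start from~\eqref{eq:three} at layer $L_0$ and apply Lemma~\ref{lem:conv} $L_0$ times. With probability tending to one, $q_j\le t_j$ for $1\le j\le L_0$, and $\ip{v_0}{x_0}^2\le t_0k_0$. Since $\norm{v_0}^2/k_0\to1$ in probability, part (ii) follows. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The directions $\nor(x_j)$ of the plain pass form a single-pass decoder, so Appendix~\ref{app:sharp} applies with $a_j=\ip{g_j}{\nor(x_j)}$. If $x_j=0$, the decoder uses a fixed unit vector instead, and its alignment tends to zero. Define the amplitudes $s_j=\ip{g_j}{x_j}/\sqrt{k_j}$. Then $s_L\to1$ in probability. We work on the event $\norm{x_0-h}\le1/2$ and discard events of probability $o(1)$.

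\paragraph{Every layer is aligned.}
The entries of $g_0$ outside the mask are independent of $x_0$. Hence
\[
\ip{g_0}{x_0}\ge\norm{v_0}-\tfrac12\norm{D_0g_0}-o(\sqrt{k_0})>\tfrac14\sqrt{k_0}.
\]
So $s_0>1/4$ and $q_0>1/36$. Since $F(q)/q\to0$ as $q\to0$, we can fix $q_*\in(0,1/36)$ with $F(q_*)<q_*/2$. By Lemma~\ref{lem:conv}, $q_j\le q_*$ would imply $q_{j-1}\le q_*$, and eventually $q_0\le q_*$. Together with~\eqref{eq:three}, this gives $q_*<q_j\le3$ for all $j$.

\paragraph{One step of the pass.}
Fix $j$, and let $\tilde b=\sqrt{k_j}\,b_{j-1}/\norm{x_j}$, which is $\mathcal H_j$-measurable. By~\eqref{eq:mu},
\[
x_{j-1}=\frac{\norm{x_j}}{\sqrt{k_j}}\,y,\qquad y=\relu(\mu v+\xi-\tilde b).
\]
The bounds on $q_j$ give $|a_j|=(1+o(1))|\mu|\sqrt k$ and $|\mu|\le2\sqrt\kappa\,\beta$. Consequently,
\begin{equation}\label{eq:ratio}
\frac{|s_{j-1}|}{|s_j|}=(1+o(1))\frac{|\ip gy|}{|\mu|k}.
\end{equation}

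Let $y^\circ=\relu(\xi-\tilde b)$, and let $N$ count the indices with $v_i\ge1$, $\xi_i\le0$ and $\tilde b_i\ge\beta/2$. We always have $|y_i-y_i^\circ|\le|\mu|v_i$. For the counted indices, $|y_i-y_i^\circ|\le\relu(|\mu|v_i-\beta/2)$. Since $g_i=v_i$ whenever $v_i>0$,
\[
|\ip g{y-y^\circ}|\le|\mu|\norm v^2-N\min(|\mu|,\beta/2).
\]

Given $\mathcal H_j$, the vector $g$ is exchangeable and independent of $y^\circ$. Under a random permutation of $g$, the product $\ip g{y^\circ}$ has mean at most $n^{-1/2}|\sum_ig_i|\,\norm{y^\circ}$ in absolute value. Its variance is at most $\norm g^2\norm{y^\circ}^2/(n-1)$. Thus $|\ip g{y^\circ}|\le n^{1/4}\norm{y^\circ}$. Moreover, $q_{j-1}>q_*$ gives
\[
\norm{y^\circ}\le\norm y+|\mu|\norm v\le\frac{|\ip gy|}{\sqrt{q_*k}}+|\mu|\norm v .
\]
Combining these bounds yields
\begin{equation}\label{eq:loss}
|\ip gy|\le(1+o(1))|\mu|k-N\min(|\mu|,\beta/2),\qquad\norm{y^\circ}^2\le\frac{C\kappa\beta^2\rho\,n}{q_*}.
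\end{equation}

\paragraph{The biases must shrink the signal.}
Suppose that at least half of the $\tilde b_i$ are below $\beta/2$. Counting those with $\xi_i>\beta/2+1$ gives $\norm{y^\circ}^2\ge nQ(\beta/2+1)/3$. For small $\rho$ this is at least $\rho^{1/3}n$, which contradicts~\eqref{eq:loss}.

So at least half of the $\tilde b_i$ are at least $\beta/2$. The number of indices with $v_i\ge1$ is $(2Q(1)+o(1))k$. Given $\mathcal H_j$, their positions are uniformly random and independent of $\xi$. Therefore $N\ge(Q(1)/2-o(1))k\ge k/15$. Also, $\min(|\mu|,\beta/2)\ge|\mu|/(4\sqrt\kappa)$. By~\eqref{eq:ratio} and~\eqref{eq:loss},
\[
\frac{|s_{j-1}|}{|s_j|}\le1-\frac1{60\sqrt\kappa}+o(1).
\]
For $L\ge100\sqrt\kappa$ this gives $|s_0|\le e^{-5/3}+o(1)<1/4$, contradicting $s_0>1/4$. All discarded events have probability $o(1)$ uniformly in the biases, which proves the theorem. \qed

\end{document}
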